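# A Short Proof that Majority Vote Learns Default Rules Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

A default concept classifies an object even when some of its attributes are hidden. Schuurmans and Greiner stated an optimality theorem for learning such concepts by majority vote: a learner that finds the best rule more often under one distribution must, under another, be worse than chance more than half of the time. This paper proves that theorem by reweighting the first distribution and applying one pointwise inequality. The proof uses no outside results, and also shows that the learner's loss matches its gain. The original statement does not specify the rates at which attributes are hidden. We determine exactly which fixed rates make it true, and our proof covers all of them.

## 1 Introduction

Suppose we have complete records of past patients, and need a rule for a new patient of whom we know only that she has a fever. The obvious choice is the most common diagnosis among the past patients with fever. One might hope to do better by trusting some of these records more than others, or by leaning towards a favourite diagnosis. Such a strategy can indeed win for some populations.

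The principal learning theorem of Schuurmans and Greiner [SG94, Theorem 2] says that every such win has a price. There is always another population for which the strategy, more often than not, produces a classifier that is worse than a coin toss. We show how to write this population down. Multiply the probability of each example supporting the rule by a number $\lambda$, and divide that of each opposing example by $\lambda$. At the value of $\lambda$ where the two sides balance, majority vote is a fair coin, while the competing learner retains its whole lead. Slightly beyond that value, the rule it favours is wrong.

Sections 2 and 3 give the definitions. Section 3 also shows that the only other result labelled a theorem in [SG94], on consistent inheritance, is false as stated. Section 4.1 proves the optimality theorem. Section 4.2, which that proof does not use, shows that no further blocking rates could have been covered.

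We close this introduction with the relation to earlier work. The paper [SG94] omits its proofs and refers to Schuurmans's thesis [Sch96]. We did not have access to the thesis or to the later chapter [SG97], so we compare with the closest argument we know. This is the classical proof that the sign test with ties is uniformly most powerful among unbiased tests [Put55; LR05, §4.9]. Applied here, it takes four steps:

1. Reduce to a trinomial model.
2. Deduce from unbiasedness that the test has constant level on the boundary of the hypothesis.
3. Use completeness of the binomial family to fix its level conditionally on the number of relevant examples.
4. Apply the Neyman–Pearson lemma to each conditional problem.

Our proof dispenses with the first three steps. From the fourth it keeps only the pointwise comparison of Neyman and Pearson [NP33], used once. The reweighting is the standard exponential tilt [Che52], serving as a least favourable distribution [LR05, §3.8]. We claim none of these devices as new, only the resulting proof of the learning theorem. For related work on sign tests with ties, see [Kra73, IK80].

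## 2 Default Concepts

We use the framework of [SG94], writing the two classes as $+1$ and $-1$. The *objects* are the points of $X=\{0,1\}^n$. A *description* is a string $u\in\{0,1,*\}^n$, where $*$ marks a hidden attribute. We write $x\in u$, and say that $x$ *matches* $u$, if the two agree at every unstarred position.

A *default concept definition* (dcd) is any function $d:\{0,1,*\}^n\to\{\pm1\}$. It contains the *rule* $u\to c$ when $d(u)=c$.

## 3 Model: Blocked Test Examples

Labelled objects are drawn from a *domain distribution* $P$ on $X\times\{\pm1\}$. Define the *margins*
$$f_P(x)=P(x,+1)-P(x,-1),\qquad f_P(u)=\sum_{x\in u}f_P(x).$$
The rule $u\to c$ is *optimal* if $c\,f_P(u)\ge0$, that is, if $c$ is a most likely class among the objects matching $u$.

### 3.1 Independent blocking

A *blocker* hides the attributes of a test object independently, at rates $(p_1,\dots,p_n)\in[0,1]^n$. An object matching $u$ is thus displayed as $u$ with probability
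$$w(u)=\prod_{i:\,u_i=*}p_i\prod_{i:\,u_i\ne *}(1-p_i),$$
and $\sum_{u\ni x}w(u)=1$ for every $x$.

The *accuracy* of $d$ is the probability that it labels the displayed description correctly. It equals $(1+A_P(d))/2$, where $A_P(d)$ is the expected product of the true and predicted labels:
$$A_P(d)=\sum_u w(u)f_P(u)\,d(u)=\sum_x f_P(x)\,h_d(x),\qquad h_d(x)=\sum_{u\ni x}w(u)\,d(u).\tag{1}$$

**Definition 1 (Focus).** A blocker is *focused on* $u$ if it always hides the starred attributes of $u$, and $w(u)>1/2$.

Every $u$ has such a blocker, for instance the one that hides its starred attributes and nothing else.

### 3.2 Consistent inheritance

A dcd is *inheritance consistent* if, for each star in each description, at least one of the two ways of filling in that star preserves the label. Theorem 1 of [SG94] asserts that these are exactly the dcds that are optimal for some domain distribution. Pure noise ($f_P\equiv0$) has to be excluded here, since it makes every dcd optimal. Even so, the assertion fails. Nothing later depends on this subsection.

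**Proposition 1.** *There is an inheritance consistent dcd on four attributes whose rules are all optimal only when $f_P\equiv0$.*

*Proof.* Let $d(u)=-1$ if $u$ is a unit vector or $u\in\{0,*\}^4\setminus\{0000\}$, and let $d(u)=+1$ otherwise. If $u\in\{0,*\}^4$ has at least two stars, filling any star with $0$ preserves the label. In every other case, filling any star with $1$ does. So $d$ is inheritance consistent.

Suppose that $d(u)f_P(u)\ge0$ for all $u$. Partition $X$ into
$$1{*}00,\quad 01{*}0,\quad 001{*},\quad {*}001$$
and the eight remaining single objects. All twelve parts have label $+1$, while the all-star description has label $-1$. Hence all twelve margins vanish. In particular, $f_P(1010)=f_P(0101)=0$.

Each unit vector $e$, together with one of these two objects, forms a description labelled $+1$. Thus $f_P(e)\ge0$, and $d(e)=-1$ forces $f_P(e)=0$. Each displayed part consists of a unit vector and one other object, whose margin must now vanish too. ∎

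## 4 Learning Optimal Rules

A *learner* maps a sample of $m$ complete labelled objects, drawn independently from the domain distribution, to a dcd. It may use randomness. We call it *benign at* $u$ if the distribution of its rule for $u$, given the sample, is unchanged when we alter the labels of examples not matching $u$. This is the assumption made in [SG94, footnote 6]. The learner to be beaten is the following.

**MLC** (maximum likelihood from complete examples). Label each description by a majority vote of the training examples that match it. Settle ties, including empty votes, with a fair coin.

Ties are not discussed in [SG94], but they cannot be biased. If they favoured one class, then with $m=2$ and a small margin for the other class, MLC would find the optimal rule less than half of the time. The learner that outputs one of the two constant dcds at random would then refute the theorem.

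### 4.1 Optimality of Majority Vote

**Theorem 1.** *Let $L$ be benign at $u$, let $u\to c$ be optimal under $P$, and let $\delta\ge0$. Suppose that, on $m$ examples from $P$, the probability that $L$ outputs this rule exceeds that of MLC by more than $\delta$.*

*Then there is a domain distribution $P'$ under which, with probability greater than $1/2+\delta$, the dcd that $L$ learns from $m$ examples has both*

*(a) accuracy below $1/2$ on the test examples displayed as $u$, for every blocker with $w(u)>0$; and*

*(b) overall accuracy below $1/2$, for every blocker focused on $u$.*

*Proof.* By symmetry, take $c=+1$. The *vote* $v(z)$ of an example $z=(x,\ell)$ is $\ell$ if $x\in u$, and $0$ otherwise. Let $V$ be the total vote of the sample. Let $g$ and $\varphi$ be the probabilities, given the sample, that $L$ and MLC respectively output $u\to+1$. Put $a=P(v=1)$ and $b=P(v=-1)$.

By hypothesis, $a\ge b$ and $\mathbb E_P[g-\varphi]>\delta$. Both facts survive mixing a little of the uniform distribution into $P$, so we may assume $b>0$.

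For $0<\lambda\le1$, define the distribution
$$Q_\lambda(z)=\lambda^{v(z)}P(z)/Z_\lambda,\qquad Z_\lambda=a\lambda+b/\lambda+1-a-b.$$
We have $g\le\varphi=1$ when $V>0$, and $g\ge\varphi=0$ when $V<0$. Hence $g-\varphi\le\lambda^V(g-\varphi)$ on every sample, and
$$\delta<\mathbb E_P[g-\varphi]\le\mathbb E_P\big[\lambda^V(g-\varphi)\big]=Z_\lambda^m\,\mathbb E_{Q_\lambda}[g-\varphi].\tag{2}$$

Take $\lambda=\sqrt{b/a}$. The votes $+1$ and $-1$ are then equally likely, so $\mathbb E_{Q_\lambda}\varphi=1/2$. Also $Z_\lambda=1-(\sqrt a-\sqrt b)^2\le1$. Therefore (2) gives
$$\mathbb E_{Q_\lambda}g>1/2+\delta.$$
Decrease $\lambda$ slightly. This inequality persists by continuity, and the vote $-1$ becomes strictly more likely than $+1$. Obtain $P'$ from $Q_\lambda$ by replacing the labels of objects outside $u$ with fair coins. Since $L$ is benign, it still outputs $u\to+1$ with probability greater than $1/2+\delta$.

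Let $d$ be any dcd containing this rule. Since $f_{P'}(u)<0$, it satisfies (a). A focused blocker displays all objects in $u$ with the same distribution, so $h_d$ has a constant value $h\ge w(u)-(1-w(u))>0$ on $u$. As $f_{P'}$ vanishes outside $u$, equation (1) gives $A_{P'}(d)=h\,f_{P'}(u)<0$, which is (b). ∎

The saving comes from letting the total mass of $u$ change. If we held it fixed and replaced $a,b$ by their arithmetic mean, the likelihood ratio would also depend on the number of matching examples. This is the quantity that the classical proof must condition on. With the geometric mean, the ratio depends on $V$ alone.

The case $\delta=0$ is Theorem 2 of [SG94]. That statement speaks of accuracy without naming a blocker, and the complete training examples do not involve one. It can be read in three ways.

- *Accuracy is measured at the description in question.* This is (a).
- *Accuracy is overall, and the blocker is part of the unfavourable test environment.* This is (b). If desired, all rates can be taken strictly between $0$ and $1$: there are finitely many dcds, so the strict inequalities $A_{P'}(d)<0$ survive a small change of rates.
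- *Accuracy is overall, and the blocker is fixed before the learner.* Then (b) proves the statement for focused blockers. We show next that it is false for all others.

### 4.2 Learning under Unfocused Blocking

To illustrate, take one attribute, hidden at rate $1/2$, and a learner that always outputs
$$\{*\to+1,\quad 0\to-1,\quad 1\to-1\}.$$
It beats MLC at $*$ whenever the class $+1$ has probability strictly between $1/2$ and $1$. Yet $h_d\equiv0$, so its accuracy is exactly $1/2$ under every distribution.

**Theorem 2.** *Fix a blocker that is not focused on $u$, and let $m=1$. There is a learner, benign at every description, that outputs the optimal rule for $u$ more often than MLC under some $P$, but under every $P'$ has overall accuracy below $1/2$ with probability at most $1/2$.*

*Proof.* With one example, the label that MLC gives to $u$ has mean $f_P(u)$.

*Case 1: $w(u)\le1/2$.* The learner ignores its sample and draws a fair sign $\sigma$. It labels $+1$ every description with the same starred positions as $u$, and labels all others $\sigma$. It beats MLC whenever $0<f_P(u)<1$. By (1),
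$$A_{P'}(d)=\big(w(u)+(1-w(u))\sigma\big)\sum_x f_{P'}(x).$$
The first factor is either $1$ or $2w(u)-1\le0$. So $A_{P'}(d)$ is negative for at most one value of $\sigma$.

*Case 2: $w(u)>1/2$, but $p_i<1$ at some starred position $i$.* Let $t$ be $u$ with that star replaced by $0$. Then $w(t)>0$ and $w(u)+w(t)\le1$. On the example $(x,\ell)$, the learner draws independent signs $d(u)$ and $d(t)$ with respective means
$$\ell\,\big(w(u)\mathbf 1_{x\in u}+w(t)\mathbf 1_{x\in t}\big)\qquad\text{and}\qquad \ell\,w(t)\mathbf 1_{x\in t}.$$
All its other labels are independent fair signs. Since $t\subset u$, it is benign at every description.

Put $\varepsilon=w(t)/4$. Let $P$ give mass $1/2+\varepsilon$ to a positive example in $t$, and mass $1/2-\varepsilon$ to a negative example in $u\setminus t$. Then $\mathbb E\,d(u)>w(t)/2=f_P(u)>0$, so the learner beats MLC.

Now take any $P'$, and put $\alpha=w(u)f_{P'}(u)$ and $\gamma=w(t)f_{P'}(t)$. Then
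$$\mathbb E\,d(u)=\alpha+\gamma,\qquad \mathbb E\,d(t)=\gamma,\qquad A_{P'}(d)=\alpha\,d(u)+\gamma\,d(t)+R,$$
where $R$ is symmetric about $0$ and independent of $(d(u),d(t))$. The function $\psi(r)=\mathbb E\operatorname{sgn}(r+R)$ is odd and nondecreasing. Set
$$J=\tfrac12\big(\psi(\alpha+\gamma)+\psi(\alpha-\gamma)\big),\qquad K=\tfrac12\big(\psi(\alpha+\gamma)-\psi(\alpha-\gamma)\big).$$
These properties of $\psi$ give $\alpha J\ge0$ and $\gamma K\ge0$. Checking the four pairs of signs shows that $\psi(\alpha\,d(u)+\gamma\,d(t))=J\,d(u)+K\,d(t)$. Hence
$$\mathbb E\operatorname{sgn}A_{P'}(d)=(\alpha+\gamma)J+\gamma K=\alpha J+\gamma\,\psi(\alpha+\gamma).$$
If $|\gamma|<|\alpha|$, both terms of the middle expression are nonnegative. Otherwise both terms of the last expression are. So $A_{P'}(d)$ is positive at least as often as it is negative, and is negative with probability at most $1/2$. ∎

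## 5 Conclusions

The argument depends on each training example voting for the rule, voting against it, or abstaining. An incomplete training example need not do any of these, because the learner may be unable to tell whether it matches $u$. We have not addressed the corresponding optimality question for incomplete training data, which [SG94] leaves open.

**Contributions:** We derived the optimality theorem for MLC from the single inequality (2), with no appeal to completeness or conditional tests. The same inequality turns a lead of more than $\delta$ into a failure probability above $1/2+\delta$. We also showed that, for overall accuracy under a fixed blocker, the theorem holds exactly when that blocker is focused on the description concerned. Finally, we gave a four-attribute counterexample to the characterization of optimal dcds by inheritance consistency.
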